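# The Optimal Exponent for Opportunistic Approachability Is One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

In opportunistic approachability, a learner steers her average vector payoff toward a target that depends on the convex hull of the adversary's actions, a set she does not know in advance. The best general rates known after $T$ rounds are $T^{-1/4}$ in polynomial time and $T^{-1/3}$ with unbounded computation. Whether Blackwell's rate $T^{-1/2}$ can be attained has remained open. We give a polynomial-time algorithm with error $O((n\log T/T)^{1/3})$, where $n$ is the dimension of the learner's action set, and we prove that the exponent is optimal. For every $\epsilon>0$ there is a single finite game in which every learner has error $\Omega(T^{-1/3-\epsilon})$. For $n$ between $\mathrm{polylog}(T)$ and $T$, the bounds match in both parameters up to logarithmic factors.

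## 1 Introduction

A basic question about repeated games with vector payoffs is which sets a player can force the average payoff to approach, and how fast. Blackwell (1956) showed that a closed convex set is approachable, at rate $T^{-1/2}$, whenever each action of the adversary has a response whose payoff lies in the set. Regret minimization and calibration are both instances of this theorem (Abernethy et al., 2011).

However, Blackwell's target must accommodate everything the adversary could do. If the adversary stays in a small part $Q$ of his action set, only the responses to $Q$ matter, and a smaller target $S(Q)$ is approachable. Bernstein, Mannor and Shimkin (2014) called a learner *opportunistic* if she approaches $S(Q)$ without being told $Q$. They built such a learner from calibrated forecasts. Its running time is exponential in the dimension, and the exponent of its rate tends to zero as the dimension grows.

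Recently, Marinov, Mohri, Okoroafor, Schneider and Zimmert (2026) removed the need for calibration. They obtained the rate $T^{-1/4}$ efficiently, $T^{-1/3}$ inefficiently, and $T^{-1/2}$ when the adversary's action set has dimension at most two. This leaves two questions. Is $T^{-1/2}$ attainable in every dimension? And can an efficient learner attain the best possible rate?

### 1.1 Our Results

We answer the first question negatively and the second positively. Table 1 compares our results with the best earlier ones known to us.

| Result | Error after $T$ rounds | Polynomial time | Games |
|---|---|---|---|
| Bernstein et al. (2014) | $T^{-\Theta(1/\text{dimension})}$ | no | general |
| Marinov et al. (2026) | $T^{-1/4}$ | yes | general |
| Marinov et al. (2026) | $T^{-1/3}$ | no | general |
| Theorem 4.4 | $T^{-1/3}$ | yes | general |
| Corollary 5.2 | at least $T^{-1/3-\epsilon}$ | applies to all learners | one fixed game for each $\epsilon>0$ |

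*Table 1: Dependence on $T$, omitting logarithmic and dimension-dependent factors.*

The results have three further features.

- The lower bound holds in fixed dimension, for randomized learners and an oblivious adversary. It therefore excludes the rate $C\cdot T^{-1/2}$ even if $C$ may depend arbitrarily on the game.
- The dependence on dimension is tight. For $\mathrm{polylog}(T)\le n\le T$, the minimax error is $\widetilde\Theta((n/T)^{1/3})$. On Euclidean balls of unrestricted dimension it is $\widetilde\Theta(T^{-1/4})$.
- With no additional input, the algorithm also handles an adversary who is only close to $Q$ on average.

### 1.2 Our Techniques

Our algorithm rests on an idea that Hazan, Hu, Li and Li (2018) introduced for learning with approximation oracles. They run the *continuous multiplicative weight update (CMWU)* on a superset of an inaccessible domain, and refine the superset whenever the mean of their distribution cannot be used. Each refinement removes probability mass and so contributes a negative term to the regret.

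In our problem, fix a direction in payoff space. The inaccessible domain consists of the pairs $(p,b)$ such that the action $p$ holds the payoff in this direction to at most $b$ against all of $Q$. We run CMWU with loss $b$ and let the adversary's moves refine the domain. Whenever the realized payoff exceeds the promised level, the negative regret from the refinement pays for the excess. The total overhead for one direction is then $O(n\log T)$. Balancing this against the cost of changing direction rarely gives the exponent $1/3$.

The lower bound shows that this overhead must be paid again and again. We divide the directions into cells of width $1/M$ and hide a label in each cell. The adversary selects a cell. A learner who stays away from it loses about $1/M$ per round, and a learner who concentrates on it is charged for guessing its label wrongly. The adversary can visit about $M^2$ cells, so the cumulative error is about $\min\{T/M,M^2\}$. To carry this out in a dimension independent of $M$, we need a bilinear test that compares two integers below $M$ with margin $M^{-\epsilon}$. We obtain one from the group law of the Heisenberg group.

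### 1.3 Related Work

The outer loop of our algorithm is the response-based scheme of Bernstein and Shimkin (2015), which was recently applied to swap regret by Anagnostides et al. (2026). Freezing its direction for a block of rounds, and running a scalar learner inside the block, follows Mannor, Perchet and Stoltz (2014) and Marinov et al. (2026). Our contribution to the upper bound is the scalar learner.

CMWU goes back to Cover (1991). Outer approximations that are refined on demand also appear in linear bandits (Ito et al., 2019) and in swap regret (Daskalakis et al., 2025; Zhang et al., 2025). Our refinements are soft. Their analysis uses the small-loss estimate for exponential weights (Freund and Schapire, 1997) and the variational formula of Rockafellar and Uryasev (2000).

In the lower bound, the use of nearly orthogonal steps is borrowed from lower bounds for online linear optimization (Abernethy et al., 2008; Chen et al., 2020). The one-digit comparison test is the standard low-rank approximation of the greater-than matrix (see Alon et al., 2013). Reusing the same coordinates at all scales is in the spirit of Assouad (1983) and of the vertical curves of Antonelli and Young (2024).

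## 2 Preliminaries

We write $\|\cdot\|$ and $\mathrm{dist}$ for the Euclidean norm and distance, $\mathbb B(R)$ for the ball of radius $R$ about the origin, and $\mathrm{CH}$ for the convex hull. Let $a_+=\max\{a,0\}$. For a matrix $A$, let $|A|_1$ be the sum of the absolute values of its entries. The notation $\widetilde\Theta$ hides powers of $\log T$.

We use the minimax theorem for bi-affine functions on compact convex sets, and the following form of the lemma of Johnson and Lindenstrauss (1984).

**Lemma 2.1.** *For any $N\ge2$ vectors in a Euclidean space and any $\epsilon\in(0,1)$, there is a linear map $\Pi$ into dimension $O(\epsilon^{-2}\log N)$ such that $|\langle\Pi a,\Pi a'\rangle-\langle a,a'\rangle|\le\epsilon\|a\|\|a'\|$ for all $a,a'$ among them.*

**Log-concave distributions.** Consider a convex body given by a separation oracle, with known inner and outer balls, and a log-concave density on it whose logarithm is Lipschitz and can be evaluated. One can sample approximately from this density in polynomial time (Lovász and Vempala, 2007). Averaging samples gives a point of the body within $\epsilon$ of the mean, with probability $1-\zeta$. The time is polynomial in the dimension, the ratio of the radii, the Lipschitz constant, $1/\epsilon$ and $\log(1/\zeta)$.

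## 3 Opportunistic Approachability with a Response Oracle

A *game* consists of:

- a convex body $P\subset\mathbb R^n$ of learner actions;
- a finite-dimensional compact convex set $L$ of adversary actions;
- a bi-affine payoff $u:P\times L\to\mathbb R^d$ with $\|u\|\le1$;
- an arbitrary *response function* $p^*:L\to P$.

For nonempty convex $Q\subseteq L$, define the target
$$S(Q):=\mathrm{CH}\{u(p^*(\ell),\ell):\ell\in Q\}.$$
In round $t$ the learner picks $p_t\in P$ and then observes $\ell_t\in L$. Her *error* after $T$ rounds is
$$\mathrm{Err}(T):=\mathrm{dist}\big(\bar u_T,\ S(\mathrm{CH}\{\ell_1,\dots,\ell_T\})\big),\qquad \bar u_T:=\frac1T\sum_{t=1}^Tu(p_t,\ell_t).$$
This bounds the distance to $S(Q)$ for every convex $Q$ that contains the adversary's actions.

**Adversaries close to a set on average.** Bernstein et al. (2014) also allow the adversary to leave $Q$, provided his average distance from it is small. For this case, set
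$$\epsilon_Q:=\frac1T\sum_{t=1}^T\mathrm{dist}(\ell_t,Q),\qquad Q^{\rho}:=\{\ell\in L:\mathrm{dist}(\ell,Q)\le\rho\}.$$

**Computational model.** The learner can evaluate $u$ and $p^*$. She has a separation oracle for $P$, and $\mathbb B(1)\subseteq P\subseteq\mathbb B(R)$. She needs no description of $L$ or of any target. Polynomial time means polynomial in the dimensions, $R$, $T$ and $\log(1/\zeta)$, where $\zeta$ is the failure probability.

## 4 Efficient Opportunistic Approachability via CMWU

We first solve a scalar problem on a block of $B$ rounds. Section 4.2 then uses the solution once per block.

### 4.1 CMWU with Refining Domains for a Single Direction

Affine functions $f_1,\dots,f_B:P\to[-1,1]$ arrive online, and $f_t$ is revealed after $p_t$ is chosen. Let
$$\mathcal W:=\Big\{w\in[0,2]^B:\sum_t w_t=B\Big\}.$$
At the end of the block the learner outputs weights $w\in\mathcal W$, and she is compared with the best fixed action for the reweighted functions. With $w_t\equiv1$ this is ordinary regret, which can be of order $\sqrt B$. The freedom to reweight makes a logarithmic bound possible.

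Set $g_t(p,b):=(f_t(p)-b)_+$ and define the refining domains
$$\mathcal K_t:=\Big\{(p,b,h)\in P\times[-1,1]\times\mathbb R:\ h\ge\sum_{i\le t}g_i(p,b)\Big\},\qquad t=0,\dots,B.$$
They are convex and nested. A point consists of an action $p$, a promised level $b$, and an allowance $h$ for exceeding that level. We use the log-linear weights
$$z_t(p,b,h):=e^{-\eta(tb+2h)},\qquad \eta:=1/4.$$

> **Algorithm 1: CMWU for a single direction**
>
> 1. For $t=1,\dots,B$:
>    - Let $(p_t,b_t,h_t)$ be the mean of the density proportional to $z_t$ on $\mathcal K_{t-1}$.
>    - Play $p_t$, observe $f_t$, and refine $\mathcal K_{t-1}$ to $\mathcal K_t$.
> 2. Return $w\in\mathcal W$ maximizing $\min_{p\in P}\sum_tw_tf_t(p)$.

**Theorem 4.1.** *Algorithm 1 guarantees*
$$\sum_{t=1}^Bf_t(p_t)\le\min_{p\in P}\sum_{t=1}^Bw_tf_t(p)+4(n+1)\log B+4 .$$
*A polynomial-time implementation has the same guarantee with probability $1-\zeta$, with the final constant $4$ replaced by $6$.*

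The proof uses two lemmas. Define
$$Z_t:=\int_{\mathcal K_t}z_t,\qquad Z_t':=\int_{\mathcal K_{t-1}}z_t,\qquad\delta_t:=\log\frac{Z_t'}{Z_t},\qquad G(p,b):=Bb+2\sum_{t=1}^Bg_t(p,b).$$
Thus $\delta_t$ measures the mass removed in round $t$. Let $\mathbb E_t$ denote expectation under the density used in that round.

The first lemma adapts Theorem 5.2 of Hazan et al. (2018). It has no variance term, because the loss $b$ is known in advance and is already included in $z_t$.

**Lemma 4.2.** $\displaystyle\sum_{t=1}^Bb_t\le\min_{P\times[-1,1]}G+\frac{(n+1)\log B}{\eta}+4-\frac1\eta\sum_{t=1}^B\delta_t.$

*Proof.* Jensen's inequality gives $Z_{t-1}/Z_t'=\mathbb E_te^{\eta b}\ge e^{\eta b_t}$. Hence $\log(Z_{t-1}/Z_t)\ge\eta b_t+\delta_t$, and
$$\log\frac{Z_0}{Z_B}\ge\sum_t(\eta b_t+\delta_t).$$
Integrating out $h$ shows that $Z_B/Z_0$ is the average of $e^{-\eta G}$ over $P\times[-1,1]$.

The function $G=\sum_t\max\{b,2f_t(p)-b\}$ is convex and takes values in $[-B,3B]$. Contract $P\times[-1,1]$ by the factor $1/B$ toward a minimizer of $G$. The image has relative volume $B^{-(n+1)}$, and on it $G\le\min G+4$. Therefore
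$$\log\frac{Z_0}{Z_B}\le(n+1)\log B+\eta(\min G+4).$$
The two displays give the claim. ∎

The second lemma says that the negative term pays for every broken promise.

**Lemma 4.3.** $f_t(p_t)\le b_t+\delta_t/\eta$.

*Proof.* Integrating out $h$ gives $e^{-\delta_t}=\mathbb E_te^{-2\eta g_t}$. We have $2\eta g_t\in[0,1]$, and $e^{-x}\le1-x/2$ on $[0,1]$. So $e^{-\delta_t}\le1-\eta\,\mathbb E_tg_t$, which implies
$$\delta_t/\eta\ge\mathbb E_tg_t\ge\mathbb E_t[f_t(p)-b]=f_t(p_t)-b_t.\qquad∎$$

*Proof of Theorem 4.1.* Sum Lemma 4.3 over $t$ and apply Lemma 4.2. The terms $\delta_t$ cancel, leaving
$$\sum_tf_t(p_t)\le\min G+4(n+1)\log B+4.$$

Fix $p$, and let $b\in[-1,1]$ be a median of $f_1(p),\dots,f_B(p)$. Some $w\in\mathcal W$ has $w_t=2$ whenever $f_t(p)>b$ and $w_t=0$ whenever $f_t(p)<b$. For this $w$ we have $G(p,b)=\sum_tw_tf_t(p)$. Consequently
$$\min G\le\min_{p\in P}\max_{w\in\mathcal W}\sum_tw_tf_t(p)=\max_{w\in\mathcal W}\min_{p\in P}\sum_tw_tf_t(p),$$
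which proves the first claim.

For the implementation, note that each $f_t$ is $1$-Lipschitz because $\mathbb B(1)\subseteq P$. The marginal density of $(p,b)$ in round $t$ is proportional to $\exp(-\eta tb-2\eta\sum_{i<t}g_i)$. It is log-concave, with an $O(B)$-Lipschitz logarithm. By Section 2 we can play a point of $P$ within $1/B$ of the exact mean, which adds at most $1$ to the total.

The final step maximizes a concave function over a polytope. The ellipsoid method does this to additive accuracy $1$ (Grötschel et al., 1993). ∎

### 4.2 From One Direction to the Target Set

Let $H:=(n+1)\log T$. Errors never exceed $2$, so we may assume $H\le T$. Set $B:=\lceil T^{1/3}H^{2/3}\rceil\le T$ and $J:=\lfloor T/B\rfloor$. Let $I_1,\dots,I_J$ be consecutive blocks of $B$ rounds.

> **Algorithm 2: Opportunistic approachability via CMWU**
>
> 1. Set $\Lambda_0=0$.
> 2. For $j=1,\dots,J$:
>    - Set $\nu_j=\Lambda_{j-1}/\|\Lambda_{j-1}\|$, or $\nu_j=0$ if $\Lambda_{j-1}=0$.
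>    - Run Algorithm 1 on $I_j$ with $f_t(p)=\nu_j^\top u(p,\ell_t)$, obtaining weights $w$.
>    - Set $\hat\ell_j=\frac1B\sum_{t\in I_j}w_t\ell_t$ and $s_j=u(p^*(\hat\ell_j),\hat\ell_j)$.
>    - Set $\Lambda_j=\Lambda_{j-1}+\sum_{t\in I_j}u(p_t,\ell_t)-Bs_j$.
> 3. Play arbitrarily in the remaining rounds.

**Theorem 4.4.** *Let $T\ge2$. Algorithm 2 runs in polynomial time and evaluates $p^*$ at most $T^{2/3}$ times. Against any adversary, even one who sees $p_t$ before choosing $\ell_t$, with probability $1-\zeta$ it satisfies*
$$\mathrm{Err}(T)\le16\left(\frac{(n+1)\log T}{T}\right)^{1/3}.$$
*On the same event, for every nonempty convex $Q\subseteq L$ and every $\rho>0$,*
$$\mathrm{dist}(\bar u_T,S(Q^\rho))\le16\left(\frac{(n+1)\log T}{T}\right)^{1/3}+\frac{8\epsilon_Q}{\rho}.$$

*Proof.* Run each block with failure probability $\zeta/J$, and let $E:=4(n+1)\log B+6\le10H$. By Theorem 4.1,
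$$\sum_{t\in I_j}\nu_j^\top u(p_t,\ell_t)\le B\min_{p\in P}\nu_j^\top u(p,\hat\ell_j)+E\le B\nu_j^\top s_j+E.$$
Thus $\Lambda_j-\Lambda_{j-1}$ has inner product at most $E$ with $\nu_j$. Its norm is at most $2B$, so
$$\|\Lambda_j\|^2\le(\|\Lambda_{j-1}\|+E)^2+4B^2.$$
Induction gives $\|\Lambda_j\|\le2B\sqrt j+jE$.

Let $\bar s:=\frac1J\sum_js_j$. Fewer than $B$ rounds remain after the last block, and $B\le2T^{1/3}H^{2/3}$. Hence
$$\|\bar u_T-\bar s\|\le\frac{2B\sqrt J+JE+2B}{T}\le4\sqrt{\frac BT}+\frac{10H}{B}\le16\Big(\frac HT\Big)^{1/3}.$$
Every $\hat\ell_j$ lies in $\mathrm{CH}\{\ell_1,\dots,\ell_T\}$, so the first bound follows.

For the second bound, use the convexity of $\mathrm{dist}(\cdot,Q)$ together with $w_t\le2$ and $JB\ge T/2$. These give $\frac1J\sum_j\mathrm{dist}(\hat\ell_j,Q)\le4\epsilon_Q$. So at most a fraction $4\epsilon_Q/\rho$ of the points $\hat\ell_j$ lie outside $Q^\rho$. Replace their $s_j$ by any point of $S(Q)$. This moves $\bar s$ by at most $8\epsilon_Q/\rho$ and places it in $S(Q^\rho)$. ∎

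*Remark.* Algorithm 2 discards its refined domain whenever the direction changes. Since the direction moves slowly, one might hope to reuse the domain and reach $T^{-1/2}$. The next section shows that no algorithm can do so.

## 5 A Matching Lower Bound

For integers $n,D\ge1$, let $\mathcal G(n,D)$ be the game with
$$P=[-1,1]^n,\qquad L=\{\ell\in\mathbb R^{(D+1)\times(n+1)}:|\ell|_1\le1\},\qquad u(p,\ell)=\ell\binom1p,$$
and with a response function satisfying
$$p^*(\ell)\in\arg\min_{p\in P}\ \max_{\lambda\in[-1,1]^D}(1,\lambda)^\top u(p,\ell).\tag{1}$$
Ties are broken by any fixed rule. Both action sets are polytopes, so this is the mixed extension of a finite game. The response is computed by a linear program. Nothing in the game depends on $T$.

**Theorem 5.1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $D,m\ge1$ be integers, $n\ge C_0(D+m)D^4$, and $T\ge m$. For every randomized learner in $\mathcal G(n,D)$ there is a fixed sequence $\ell_1,\dots,\ell_T$ on which*
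$$\mathbb E\,\mathrm{Err}(T)\ge\frac{c_0}{D^7}\left(\frac mT\right)^{\frac13+\frac8D}.$$

**Corollary 5.2.**

1. *For every $\epsilon>0$ there is a finite game in which, for all $T$, every learner has worst-case expected error $\Omega(T^{-1/3-\epsilon})$.*
2. *For a large enough absolute constant $C$ and $C\log^5T\le n\le T$, the minimax expected error over games with an $n$-dimensional learner is $\widetilde\Theta((n/T)^{1/3})$.*

*Proof.* For the first part take $m=1$ and $D=\lceil8/\epsilon\rceil$. For the second take $D=\lceil\log_2T\rceil$ and $m=\lfloor n/(2C_0D^4)\rfloor\ge D$. Then $(m/T)^{8/D}\ge2^{-8}$, which gives the lower bound. The upper bound is Theorem 4.4 with $\zeta=1/T$. ∎

We prove Theorem 5.1 through several lemmas. Let $M$ be the least even integer with $M\ge(T/m)^{1/3}$, so that $M\le3(T/m)^{1/3}$. Set
$$k:=\Big\lceil\frac{\log_2M}{D}\Big\rceil,\qquad\gamma:=\frac{256^{-k}}{D},\qquad\kappa:=\frac{\gamma^2}{4D}.$$
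Divide $[-1,1]^D$ into $M^D$ closed cubes of side $2/M$, called *cells*. Index them in the natural order by $c\in\{0,\dots,M-1\}^D$. Their centers are the points of $[-1,1]^D$ whose coordinates are odd multiples of $1/M$.### 5.1 Comparing Integers in Bounded Dimension

**Lemma 5.3.** *There are an integer $r=O(D^3)$, independent of $k$, and vectors $\alpha_i,\beta_i$ in the unit ball of $\mathbb R^r$, for $0\le i<2^{Dk}$, such that*
$$\alpha_i^\top\beta_i=0,\qquad\mathrm{sign}(i-j)\,\alpha_i^\top\beta_j\ge\gamma\quad(i\ne j).$$
*In particular, $\|\beta_i-\beta_j\|\ge\gamma$ for $i\ne j$.*

*Proof.* We first compare single digits in base $2^D$. Identify a digit $x$ with its $D$ bits, most significant first. Take orthonormal vectors $e_\sigma$ indexed by the binary strings of length less than $D$, and set
$$a_x:=\sum_{q:\,x_q=1}e_{x_1\dots x_{q-1}},\qquad a'_x:=\sum_{q:\,x_q=0}e_{x_1\dots x_{q-1}}.$$
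Then $\langle a_x,a'_y\rangle=\mathbf 1[x>y]$ and $\|a_x\|^2+\|a'_x\|^2=D$.

Apply Lemma 2.1 to these vectors with $\epsilon=1/(20D)$, and let $v_x:=(\Pi a_x,\Pi a'_x)$. These vectors have dimension $O(D^3)$. With the skew-symmetric form
$$\omega((a,a'),(\tilde a,\tilde a')):=\langle a,\tilde a'\rangle-\langle\tilde a,a'\rangle,$$
they satisfy
$$|\omega(v_x,v_y)-\mathrm{sign}(x-y)|\le0.1,\qquad\|v_x\|^2\le1.1D.\tag{2}$$

Now let $i$ have digits $i_0,\dots,i_{k-1}$, most significant first. Define
$$X_i:=\sum_h16^{-h}v_{i_h},\qquad\tau_i:=\sum_{h<h'}16^{-h-h'}\omega(v_{i_h},v_{i_{h'}}),\qquad F(i,j):=\omega(X_i,X_j)+\tau_i-\tau_j.$$
Clearly $F(i,i)=0$.

Suppose $i$ and $j$ first differ at position $h_0$. Let $X_i'$ and $\tau_i'$ be the same sums restricted to positions at least $h_0$. Then $X_i=Y+X_i'$ and $X_j=Y+X_j'$ for a common vector $Y$, and
$$\omega(X_i,X_j)=\omega(Y,X_j'-X_i')+\omega(X_i',X_j'),\qquad\tau_i-\tau_j=\omega(Y,X_i'-X_j')+\tau_i'-\tau_j'.$$
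The contribution of the common prefix cancels, so
$$F(i,j)=\omega(X_i',X_j')+\tau_i'-\tau_j'.$$
The leading term is $256^{-h_0}\omega(v_{i_{h_0}},v_{j_{h_0}})$. By (2), the remaining terms have total absolute value at most
$$2\cdot1.1\cdot\big((16/15)^2-1\big)\,256^{-h_0}<0.31\cdot256^{-h_0}.$$
Hence $\mathrm{sign}(i-j)F(i,j)\ge\frac12\,256^{-(k-1)}$.

Finally, write $\omega(X,X')=(\mathsf JX)^\top X'$ with $\mathsf J$ orthogonal, and set
$$\alpha_i:=\frac{(\mathsf JX_i,-1,\tau_i)}{2\sqrt D},\qquad\beta_j:=\frac{(X_j,\tau_j,1)}{2\sqrt D}.$$
These lie in the unit ball because $\|X_i\|^2\le2D$ and $|\tau_i|\le1$. Also $\alpha_i^\top\beta_j=F(i,j)/(4D)$, which gives the required margin. The last assertion follows from $\alpha_i^\top\beta_j=\alpha_i^\top(\beta_j-\beta_i)$. ∎

### 5.2 The Adversary's Moves

A *marked point* is a triple $x=(c,\lambda,y)$, where $c$ is a cell, $\lambda$ is a point of that cell, and $y\in\{0,1\}^m$ is a label.

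Let $\psi(c)$ be the vector that lists the constant $1$ and, for each $a=1,\dots,D$, the entries of $\beta_{c_a}$ and the number $\|\beta_{c_a}\|^2$. Its dimension is $r':=1+D(r+1)=O(D^4)$. To each marked point we associate the action
$$\phi(x):=(1,\lambda,y)\otimes\psi(c)\in[-1,1]^{(1+D+m)r'}.$$
Choose $C_0$ so that this dimension is at most $n$, and pad with zeros.

For two cells define
$$\mathrm{sep}(c,c'):=\frac1{4D}\sum_{a=1}^D\|\beta_{c_a}-\beta_{c'_a}\|^2.$$
By Lemma 5.3 this lies in $[\kappa,1]$ whenever $c\ne c'$.

Fix a cell $c^*$ with center $\theta$. The adversary's moves are built from two kinds of functions $U$, from marked points to $\mathbb R\times\mathbb R^D$.

- The *push* is $U(x):=(-\lambda^\top\sigma,\ \sigma)$, where $\sigma_a:=\alpha_{c_a^*}^\top\beta_{c_a}$.
- For an index $j\le m$ and a bit $s$, the *ban* of $(c^*,j,s)$ is $U(x):=\big(\mathbf 1[y_j=s]\,(\kappa-\mathrm{sep}(c^*,c)),\ 0\big)$.

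Each has the form $U(x)=A\phi(x)$ with $|A|_1\le\Gamma:=4D\sqrt r$. For the push, $|A|_1\le2D\sqrt r$. For a ban, expanding the squares writes $\kappa-\mathrm{sep}(c^*,c)$ as a linear function of $\psi(c)$ whose coefficients have $\ell_1$-norm at most $2\sqrt r$. The indicator is $y_j$ or $1-y_j$, which at most doubles this norm.

Call $x=(c,\lambda,y)$ *safe* against $\ell\in L$ if $(1,\lambda)^\top u(\phi(x),\ell)\le0$.

**Lemma 5.4.** *For every $p\in P$, every cell $c^*$ with center $\theta$, and every $j\le m$, there is $\ell\in L$ satisfying one of the following.*

- *(A) We have $(1,\theta)^\top u(p,\ell)\ge\dfrac{\kappa\gamma}{24\Gamma M}$, and every marked point is safe against $\ell$.*
- *(B) We have $(1,\theta)^\top u(p,\ell)\ge\dfrac{\kappa}{12\Gamma}$. For some bit $s$, every marked point is safe against $\ell$ except possibly those with $c=c^*$ and $y_j=s$.*

*Proof.* Let $P_0$ be the convex hull of all the points $\phi(x)$. It is compact. Let $\hat p$ be a point of $P_0$ nearest to $p$ in the $\ell_\infty$-norm, and write $\hat p=\mathbb E_{x\sim\mu}\phi(x)$.

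*Case 1: $\mu(c\ne c^*)\ge\kappa/8$.* Let $U$ be the push. For every marked point,
$$(1,\lambda)^\top U(x)=0,\qquad(1,\theta)^\top U(x)=\sum_a(\theta_a-\lambda_a)\sigma_a.$$
A summand vanishes if $c_a=c_a^*$. Otherwise both of its factors have the sign of $c_a^*-c_a$, and their absolute values are at least $1/M$ and $\gamma$. Hence $(1,\theta)^\top A\hat p\ge\kappa\gamma/(8M)$.

*Case 2: $\mu(c\ne c^*)<\kappa/8$.* Some bit $s$ has $\mu(c=c^*,\,y_j=s)\ge3/8$. Let $U$ be the ban of $(c^*,j,s)$. Its first coordinate is $\kappa$ on this event, is zero on the other marked points of $c^*$, and lies in $[-1,0]$ elsewhere. Hence $(1,\theta)^\top A\hat p\ge3\kappa/8-\kappa/8=\kappa/4$.

It remains to pass from $\hat p$ to $p$. There is a vector $v$ with
$$\|v\|_1\le1,\qquad v^\top(p-\hat p)=\|p-\hat p\|_\infty,\qquad v^\top(q-\hat p)\le0\quad\text{for all }q\in P_0.$$
If $p\in P_0$, take $v=0$. Otherwise, separate $P_0$ from the open $\ell_\infty$-ball of radius $\|p-\hat p\|_\infty$ about $p$.

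With $e_0:=(1,0,\dots,0)$, define $\ell$ by
$$u(q,\ell):=\frac{Aq+\Gamma\,v^\top(q-\hat p)\,e_0}{3\Gamma}.\tag{3}$$
Then $|\ell|_1\le1$. Since $|(1,\theta)^\top A(p-\hat p)|\le\Gamma\|p-\hat p\|_\infty$, we get
$$(1,\theta)^\top u(p,\ell)\ge\frac{(1,\theta)^\top A\hat p}{3\Gamma}.$$
The added term in (3) is nonpositive on $P_0$, so $(1,\lambda)^\top u(\phi(x),\ell)\le(1,\lambda)^\top U(x)/(3\Gamma)$ for every marked point. Thus Case 1 gives (A), and Case 2 gives (B). ∎

The adversary may ban only one value of each label bit in a cell, so he needs a supply of fresh cells. Set
$$\Delta:=\frac{2\cdot8^k\sqrt D}{M},\qquad N:=\Big\lceil\frac1{4\Delta^2}\Big\rceil\ge\frac{\gamma M^2}{16}.$$

**Lemma 5.5.** *There is a rule that starts at $\theta_1=(1/M,\dots,1/M)$ and, for each $i<N$, does the following. On receiving any $\xi_i\in\mathbb R^D$, it outputs a cell center $\theta_{i+1}\notin\{\theta_1,\dots,\theta_i\}$ with $(\theta_{i+1}-\theta_i)^\top\xi_i\ge0$.*

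The proof is in Appendix A.

### 5.3 Proof of the Lower Bound

*Proof of Theorem 5.1.* Suppose first that the learner is deterministic. The adversary keeps a current cell $c^*$ with center $\theta$, initially $\theta_1$, and an index $j$, initially $1$. He plays as follows.

1. In round $t$ he plays the action given by Lemma 5.4 for $(p_t,c^*,j)$.
2. If alternative (B) is used, he records $(c^*,j,s)$ as banned and increases $j$ by one.
3. After $m$ bans in the current cell he moves to a new cell by Lemma 5.5 and resets $j$ to $1$. The vector $\xi_i$ consists of the last $D$ coordinates of the cumulative payoff.
4. Once all $N$ cells have received $m$ bans, he keeps the last center and plays $\ell_t=0$ from then on.

*The cumulative payoff.* Consider the score
$$\Phi:=(1,\theta)^\top\sum_{t'\le t}u(p_{t'},\ell_{t'}),$$
evaluated at the current center. A change of cell does not decrease it. Before step 4 is reached, every round adds at least $\kappa\gamma/(24\Gamma M)$. If step 4 is reached, then $Nm$ rounds have each added at least $\kappa/(12\Gamma)$. So the final score satisfies
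$$\Phi\ge\frac{\kappa}{3\Gamma}\min\Big\{\frac{\gamma T}{8M},\frac{Nm}{4}\Big\}\ge\frac{\kappa\gamma}{3\Gamma}\min\Big\{\frac T{8M},\frac{mM^2}{64}\Big\}\ge\frac{\kappa\gamma}{192\,\Gamma}\,m^{1/3}T^{2/3}.\tag{4}$$

*The target.* Let $Q:=\mathrm{CH}\{\ell_1,\dots,\ell_T\}$. Take any $\lambda\in[-1,1]^D$ and a cell $c$ containing it. No cell is visited twice, so for each $j$ at most one triple $(c,j,s)$ is banned. Choose a label $y$ that avoids all these bans. The marked point $(c,\lambda,y)$ is safe against every $\ell_t$, and hence against every $\ell\in Q$. Therefore
$$\max_{\lambda\in[-1,1]^D}\min_{p\in P}(1,\lambda)^\top u(p,\ell)\le0\qquad\text{for all }\ell\in Q.$$
By the minimax theorem and (1), we have $(1,\lambda)^\top u(p^*(\ell),\ell)\le0$ for all $\lambda\in[-1,1]^D$ and all $\ell\in Q$. In particular, $S(Q)$ lies in the half-space $\{z:(1,\theta)^\top z\le0\}$ defined by the final center. It follows that
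$$\mathrm{Err}(T)\ge\frac{\Phi}{T\sqrt{D+1}}.\tag{5}$$

*The parameters.* We have $\kappa\gamma=2^{-24k}/(4D^4)$ and $\Gamma\sqrt{D+1}=O(D^3)$. Also $2^k\le2M^{1/D}\le6(T/m)^{1/(3D)}$. Substituting these into (4) and (5) gives the stated bound.

*Randomized learners.* Apply the construction to the deterministic learner who, after $\ell_1,\dots,\ell_{t-1}$, plays the randomized learner's expected action on that prefix. This produces a fixed sequence. On it, the deterministic learner's average payoff is $\mathbb E\bar u_T$, by bi-affinity. Since $S(Q)$ is convex, Jensen's inequality gives $\mathbb E\,\mathrm{dist}(\bar u_T,S(Q))\ge\mathrm{dist}(\mathbb E\bar u_T,S(Q))$. ∎

### 5.4 Dimension-Free Rates

On a Euclidean ball, one may prefer a guarantee with no dependence on $n$. Rescaling the labels shows that the optimal exponent is then $1/4$.

**Theorem 5.6.** *Over games in which $P$ is a Euclidean unit ball of arbitrary dimension, the minimax expected error is $\widetilde\Theta(T^{-1/4})$.*

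The proof is in Appendix B.

## 6 Conclusion and Open Problems

Not knowing the adversary's action set in advance changes the worst-case exponent of approachability from $1/2$ to $1/3$. CMWU with refining domains attains this exponent in polynomial time.

Our lower bound approaches $1/3$ as the dimension grows, and we have not determined the exact exponent in each fixed dimension. Theorem 5.1 excludes the rate $T^{-1/2}$ with $50$-dimensional payoffs and action sets of large constant dimension. It would be interesting to find the smallest dimensions in which that rate fails.

# Appendix

## A Proof of Lemma 5.5

There is nothing to prove if $N=1$. Assume $N\ge2$, so that $\Delta^2<1/4$. We maintain the invariant $\|\theta_i\|^2\le(3i-2)\Delta^2$, which holds for $i=1$. Since $N-1<1/(4\Delta^2)$, the invariant implies $\|\theta_i\|\le1$ for all $i\le N$.

Fix $i<N$ and let $V:=\frac2M\{0,\dots,8^k-1\}^D$. This set has $8^{kD}\ge M^3$ elements. Its elements and their pairwise differences have norm at most $\Delta$.

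For $v\in V$, the number $v^\top\theta_i$ lies in $[-\Delta,\Delta]$. Split this interval into $M$ parts, each of length $2\Delta/M\le\Delta^2$. One part receives at least $M^2$ elements of $V$. Subtracting one of these elements from each of them gives at least $M^2$ distinct vectors $v\in\frac2M\mathbb Z^D$ with
$$\|v\|\le\Delta,\qquad|v^\top\theta_i|\le\Delta^2.$$

At most $2i<1/(2\Delta^2)<M^2$ of these vectors have $\theta_i+v$ or $\theta_i-v$ in $\{\theta_1,\dots,\theta_i\}$. Take any other one, and let $\theta_{i+1}:=\theta_i\pm v$, with the sign chosen so that $(\theta_{i+1}-\theta_i)^\top\xi_i\ge0$.

Then $\|\theta_{i+1}\|^2\le\|\theta_i\|^2+3\Delta^2$, so the invariant is preserved. The coordinates of $\theta_{i+1}$ are odd multiples of $1/M$ and lie in $[-1,1]$, so it is a cell center. ∎

## B Proof of Theorem 5.6

*Upper bound.* This is the $T^{-1/4}$ rate of Marinov et al. (2026), and we recall the argument. Replace Algorithm 1 by online gradient descent (Zinkevich, 2003) with $w_t\equiv1$. On the unit ball each $f_t$ is $1$-Lipschitz, so the overhead per block is $E=O(\sqrt B)$. The proof of Theorem 4.4 gives error $O(\sqrt{B/T}+1/\sqrt B)$. Take $B=\lceil\sqrt T\rceil$.

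*Lower bound.* Let $M$ be the least even integer with $M\ge T^{1/4}$, and set $m:=M^2$ and $D:=\lceil\log_2M\rceil$. Define the other parameters from $M$ and $D$ as in Section 5. Then $k=1$.

Let $P$ be the unit ball of dimension $(1+D+m)r'$, and let $L$ consist of the matrices of Frobenius norm at most $1/\sqrt2$. Keep the formula for $u$ and the response rule (1). Then $\|u\|\le1$.

With $W:=\sqrt{(D+2)r'}$, replace $\phi$ by
$$\phi'(x):=\frac1W\Big(1,\lambda,\frac yM\Big)\otimes\psi(c)\in P.$$
Keep the pushes, and divide the bans by $M$. Each resulting function has the form $A\phi'(x)$ with $|A|_1\le\Gamma':=W\Gamma$.

In the proof of Lemma 5.4, take $\hat p$ to be the Euclidean projection of $p$ onto $P_0$. Take $v$ to be the unit vector along $p-\hat p$, or zero if $p=\hat p$. Replace (3) by
$$u(q,\ell):=\frac{Aq+\Gamma'\,v^\top(q-\hat p)\,e_0}{5\Gamma'}.$$
This matrix has Frobenius norm at most $3/5$, so it belongs to $L$. Since $|(1,\theta)^\top A(p-\hat p)|\le\Gamma'\|p-\hat p\|$, the rest of that proof is unchanged. The safety conclusions are the same, and both alternatives now increase the score by at least $\kappa\gamma/(40\Gamma'M)$.

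Run the adversary of Section 5.3. The number of rounds he plays before step 4 is at least
$$\min\{T,Nm\}\ge\min\{T,\gamma M^4/16\}\ge\gamma T/16.$$
By (5),
$$\mathrm{Err}(T)\ge\frac{\kappa\gamma^2}{640\,\Gamma'M\sqrt{D+1}}=\frac{T^{-1/4}}{\mathrm{polylog}(T)}.$$
Randomized learners are handled as in Section 5.3. ∎
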